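\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{geometry}

\newcommand{\Do}{\mathrm{do}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\hM}{\widehat M}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Collapse of the causal hierarchy and conditional Fréchet bounds:
exact criterion and dimension-free stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearl's causal hierarchy collapses when the interventional distributions of a
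system determine all its counterfactual probabilities. Collapse is known to be
possible, and to be confined to a null and meager set. This paper determines
that set for recursive models with finitely many finite-valued variables, and
measures how much remains unidentified outside it. First, we use conditional
Fréchet couplings to build two extreme models that agree on every experiment.
Then, we analyze a point estimate based on conditional independence. Given the
causal order, if this estimate is at total variation distance $R$ from the
collapse set, the widest identification interval of a counterfactual event has
length between $R/2$ and $5R$, whatever the number of variables and of values.
For binary variables the upper constant is $3$, which is optimal, and $R$ is
the error probability of the best adaptive trial on a single individual. We
deduce an explicit necessary and sufficient condition for collapse, with or
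without knowledge of the order, and the exact dimension of the collapse set.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The causal hierarchy sorts questions about a system into three layers:
observation, intervention and counterfactuals
\citep{pearl2009,bareinboim2022}. ``How many patients recover if we treat them
all?'' belongs to the second layer, and ``how many of those would have
recovered anyway?'' belongs to the third. Suppose that every possible
experiment has been run on an unlimited population. The third layer
\emph{collapses} to the second if only one counterfactual distribution is
consistent with the results.

The causal hierarchy theorem of \citet{bareinboim2022} states that collapse
occurs on a set of measure zero. \citet[Sec.~3.2]{ibeling2021} ask: ``When do
interventional distributions fully determine counterfactual distributions?''
They give examples of collapse and prove that the collapse set is meager. These
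results show that the set is small, but they do not describe it. Nor do they
tell whether a given system outside it has almost identified counterfactuals or
widely undetermined ones. To our knowledge, both questions have remained
unanswered for general systems.

Our starting point comes from uplift modeling. For one binary treatment and one
binary outcome, \citet{verhelst2022} apply the Fréchet bounds conditionally on
features $X$ and average the result. With $S_t(x)=P(Y_t=1\mid X=x)$, their
bounds on the four joint probabilities of $(Y_0,Y_1)$ all have the span
\begin{equation}
\label{eq:uplift}
\E\big[\min\{S_0(X),\,S_1(X),\,1-S_0(X),\,1-S_1(X)\}\big].
\end{equation}
They complement the bounds with a point estimate that takes $Y_0$ and $Y_1$
independent given $X$. Expression~\eqref{eq:uplift} can be read as an error
probability: after seeing $X$, one observes one potential outcome and has to
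guess the other.

We show that this picture extends to the whole hierarchy. The role of the
features is played by the record of which earlier variables would have taken
their assigned values spontaneously. The role of $Y_0$ and $Y_1$ is played by
the entire downstream behavior of the individual under each value of the next
variable. We obtain the following results.
\begin{itemize}
\item Two-sided bounds, with universal constants, on the width of the widest
counterfactual identification interval
(Theorems~\ref{thm:frechet} and~\ref{thm:main}).
\item For binary variables, an operational meaning and a fast recursion for the
quantity in these bounds (Theorem~\ref{thm:trial}), and the optimal upper
constant (Theorem~\ref{thm:sharp}).
\item A necessary and sufficient condition for collapse that can be read from
the experiments, whether the causal order is known or not
(Theorems~\ref{thm:collapse} and~\ref{thm:orders}).
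\item The dimension of the collapse set, which equals that of the observational
layer (Theorem~\ref{thm:dimension}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation}
sets up the problem. Sections~\ref{sec:bounds} and~\ref{sec:point} treat the
Fréchet couplings and the point estimate. Section~\ref{sec:collapse}
characterizes collapse, Section~\ref{sec:examples} examines the results on
explicit systems, and Section~\ref{sec:conclusion} states their limits.

\section{Related work}
\label{sec:related}

The closest results are the two hierarchy theorems cited above.
\citet{ibeling2021} also show that knowing the causal order does not make
collapse typical, and that the probabilities of causation of two fixed
variables are already generically unidentified. More recently,
\citet{emadi2026} has separated the layers in terms of description length.

Another line of work bounds one query at a time. It includes the
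response-function programs of \citet{balke1994}, the bounds of
\citet{tian2000}, their refinement by covariates
\citep{mueller2022,verhelst2022}, and the polynomial programs of
\citet{zhang2022}. \citet{shu2026} prove sharp closed-form bounds for one
multi-valued treatment and one multi-valued outcome.

Several of our tools are classical. \citet{tian2006} characterize the families
of interventional distributions, in particular by inclusion--exclusion
inequalities. Equation~\eqref{eq:mobius} and the first step in the proof of
Theorem~\ref{thm:orders} restate their analysis in our notation. Gluing
marginals by conditional independence goes back to \citet{vorobev1962}. The
crossings of Definition~\ref{def:rigid} are instances of the swaps that connect
contingency tables with given decomposable margins \citep{dobra2003}. Once the
experiments are recognized as such margins, that theory offers another route to
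the equivalence of (a) and (b) in Theorem~\ref{thm:collapse}. Interventions
that depend on the natural value of a treatment are studied by
\citet{richardson2013} and \citet{bareinboim2015}.

Compared with the work on single queries, we control all counterfactual events
at once. Compared with the hierarchy theorems, we give a statement about each
individual system. The main difficulty is to keep the constants from growing
with the number of variables.

\section{Notation}
\label{sec:notation}

Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
$u$, $ua$ & Context, and its extension by the value $a$\\
$F(u)$ & Value of the next variable under $\Do(u)$\\
$X_u$ & Features of the context $u$\\
$z=(u,x)$, $z_a^b$ & State, and its child $(ua,xb)$\\
$\pi(z)$, $p_z$ & Weight and score of a state\\
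$\cM$ & Models that reproduce the experiments\\
$\hM$ & Conditional independence estimate\\
$R$ & Distance from $\hM$ to the collapse set\\
\bottomrule
\end{tabular}
\end{table}

Let $V=(V_1,\dots,V_n)$ take values in $D=D_1\times\dots\times D_n$, where
$2\le|D_i|<\infty$, and write $[i]=\{1,\dots,i\}$. A structural causal model
(SCM) is \emph{recursive} for an order of the variables if each mechanism
depends only on earlier variables and on exogenous noise. The noise may be
shared arbitrarily, so hidden confounding is unrestricted. The
\emph{experiments} of an SCM are the laws of $V$ under $\Do(v_I)$, for all
$I\subseteq[n]$ and all $v_I$. The case $I=\emptyset$ is passive observation.
Until Section~\ref{sec:orders}, we consider the SCMs that are recursive for the
known order $V_1,\dots,V_n$.

A \emph{context} is a sequence $u\in D_1\times\dots\times D_i$ with
$0\le i\le n$. It is \emph{complete} if $i=n$. A \emph{profile} $f$ assigns a
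value $f(u)\in D_{i+1}$ to each context of length $i<n$. An SCM defines a
random profile $F$, where $F(u)$ is the value of $V_{i+1}$ under $\Do(u)$.
Every potential outcome is a function of $F$, and every law of $F$ arises from
an SCM, by taking $F$ as the noise. We therefore identify a counterfactual
distribution with the law of $F$, which we call a \emph{model}.

\begin{definition}[Span and collapse]
Fix the experiments of an SCM and let $\cM$ be the set of models that reproduce
them. With $\TV$ denoting total variation distance, put
\[\Span=\max_{M,M'\in\cM}\TV(M,M').\]
The hierarchy \emph{collapses} if $\Span=0$. The \emph{collapse set} consists
of the models whose experiments have this property.
\end{definition}

Thus $\Span$ is the largest difference between the sharp upper and lower bounds
on the probability of a counterfactual event.

\subsection{Features and scores}

For $v\in D$, let $X_{v,j}$ indicate that $V_j$ takes the value $v_j$ when all
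other variables are set according to $v$. In our order,
$X_{v,j}=\ind\{F(v_1,\dots,v_{j-1})=v_j\}$. The first $i$ bits of $X_v$ depend
on $v$ only through $u=(v_1,\dots,v_i)$. We denote them by $X_u$ and call them
the \emph{features} of $u$. The assignment $v$ solves the structural equations
under $\Do(v_{[n]\setminus J})$ exactly when $X_{v,j}=1$ for all $j\in J$.
Hence
\begin{equation}
\label{eq:moments}
P(V=v\mid\Do(v_{[n]\setminus J}))=\E\prod_{j\in J}X_{v,j}.
\end{equation}
By inclusion--exclusion, with $J(x)=\{j:x_j=1\}$,
\begin{equation}
\label{eq:mobius}
P(X_v=x)=\sum_{J\supseteq J(x)}(-1)^{|J|-|J(x)|}
P(V=v\mid\Do(v_{[n]\setminus J})).
\end{equation}
Knowing the experiments is therefore equivalent to knowing the law of each
$X_v$.

A \emph{state} is a pair $z=(u,x)$ with $x\in\{0,1\}^{|u|}$, and its
\emph{weight} is $\pi(z)=P(X_u=x)$. The state is \emph{terminal} if $u$ is
complete. Otherwise its children are $z_a^b=(ua,xb)$, for $a\in D_{|u|+1}$ and
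$b\in\{0,1\}$, and its \emph{score} is the distribution
\begin{equation}
\label{eq:score}
p_z(a)=P(F(u)=a\mid X_u=x)=\pi(z_a^1)/\pi(z).
\end{equation}
If $\pi(z)=0$ we fix $p_z$ arbitrarily. The weights can be recovered from the
scores, because $\pi(z_a^1)=\pi(z)p_z(a)$ and
$\pi(z_a^0)=\pi(z)(1-p_z(a))$. So a model belongs to $\cM$ if and only if it
has the score $p_z$ at every nonterminal state to which it gives positive
probability.

The \emph{branch} of a profile at $u$ is its restriction to the contexts that
begin with $u$, including $u$ itself. At a complete context there is only the
empty branch. At any other context we write a branch as $(C,(F_a)_a)$, where
$C=F(u)$ and $F_a$ is the branch at $ua$. The constraints on the scores at and
below $z_a^b$ involve only the conditional law of $F_a$ given $X_{ua}=xb$. This
leads to a recursive description of $\cM$. For a terminal state, let $\cM_z$
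contain the only possible law. For any other state $z=(u,x)$, let $\cM_z$ be
the set of laws of a branch at $u$ such that
\begin{equation}
\label{eq:class}
C\sim p_z,\qquad
\mathrm{Law}\big(F_a\mid\ind\{C=a\}=b\big)\in\cM_{z_a^b}
\quad\text{for all }a,b,
\end{equation}
where conditions on null events are void. Then $\cM=\cM_z$ for the root state
$z$, whose context is empty.

\subsection{Rigid sets}

If two individuals have the same features at $u$, exchanging their branches at
$u$ leaves the law of every $X_v$ unchanged. The exchange produces different
profiles when the two individuals differ both inside and outside that branch.

\begin{definition}[Rigidity]
\label{def:rigid}
Two profiles \emph{cross} at $u$ if they have the same features $X_u$, differ
on some context that begins with $u$, and differ on some context that does not.
A set of profiles is \emph{rigid} if no two of its elements cross. The same
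definition applies to branches at a given context, viewed as profiles of the
remaining variables.
\end{definition}

Subsets of a rigid set are rigid. For a set $\Omega$ of branches, let
$\Omega_a^b$ be the subset on which $\ind\{C=a\}=b$.

\begin{lemma}
\label{lem:rigid}
A set $\Omega$ of branches at an incomplete context is rigid if and only if,
for all $a$ and $b$,
\begin{enumerate}
\item[(i)] the values of $F_a$ on $\Omega_a^b$ form a rigid set;
\item[(ii)] either $F_a$ or $(C,(F_{a'})_{a'\ne a})$ is constant on
$\Omega_a^b$.
\end{enumerate}
\end{lemma}
\begin{proof}
If any two elements of a set of pairs agree in some coordinate, then one
coordinate is constant on the set. Hence (ii) says exactly that there is no
crossing at a context of length one, lengths being counted from the start of
the branch. If (i) fails through a crossing at $u'$, the corresponding elements
of $\Omega$ cross at $au'$. Conversely, assume (ii) and let $f,g\in\Omega$
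cross at $au'$. They lie in the same $\Omega_a^b$ and $f_a\ne g_a$, so they
agree outside branch $a$. Then $f_a$ and $g_a$ cross at $u'$, and (i) fails.
\end{proof}

In particular, on each \emph{section} $\Omega\cap\{C=c\}$ of a rigid set at
most one branch $F_d$ varies, and its values form a rigid set.

\section{Conditional Fréchet couplings and a lower bound on the span}
\label{sec:bounds}

The two ends of the uplift bounds are reached by coupling $Y_0$ and $Y_1$,
given the features, in the same order or in opposite orders. More generally,
let $Q$ and $Q'$ be the quantile functions of two laws on finite ordered sets,
and let $U$ be uniform on $(0,1)$. The upper and lower Fréchet couplings are
the laws of $(Q(U),Q'(U))$ and $(Q(U),Q'(1-U))$ \citep{frechet1951}. Two
support points that differ in both coordinates are ordered concordantly in an
upper coupling and discordantly in a lower one. Consequently,
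\begin{equation}
\label{eq:line}
\parbox{0.82\textwidth}{two points that both lie in the support of an upper
coupling and in the support of a lower coupling agree in at least one
coordinate.}
\end{equation}
This holds even if the two couplings have different marginals, which allows us
to iterate it along the causal order.

\begin{theorem}
\label{thm:frechet}
There are $M^+,M^-\in\cM$ such that $\Omega=\supp M^+\cap\supp M^-$ is rigid.
For this set and every $M\in\cM$,
\begin{equation}
\label{eq:lower}
1-M(\Omega)\le\TV(M,M^+)+\TV(M,M^-)\le2\Span.
\end{equation}
\end{theorem}
\begin{proof}
We construct, by induction from the terminal states, laws
$M_z^+,M_z^-\in\cM_z$ whose supports have a rigid intersection. The terminal
case is trivial. At any other state, number the values of $C$ as $1,\dots,k$
and put $G_a=(C,F_1,\dots,F_{a-1})$. Fix total orders on the possible values of
each $G_a$ and each $F_a$, to be used for both signs.

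Start with $C\sim p_z$ and attach $F_1,\dots,F_k$ in turn. To attach $F_a$,
work conditionally on each non-null event $\ind\{C=a\}=b$. For $M_z^+$, join
the conditional law of $G_a$ to $M^+_{z_a^b}$ by the upper coupling. For
$M_z^-$, join the conditional law of $G_a$ to $M^-_{z_a^b}$ by the lower
coupling. Both resulting laws satisfy~\eqref{eq:class}.

Let $\Omega$ be the intersection of their supports. Condition (i) of
Lemma~\ref{lem:rigid} holds by induction. For (ii), take $f,g\in\Omega_a^b$
with $f_a\ne g_a$. By~\eqref{eq:line} they have the same value of $G_a$, and in
particular the same value of $C$. For each $a'>a$ they then lie in the same
conditioning event and have different values of $G_{a'}$,
so~\eqref{eq:line} gives $f_{a'}=g_{a'}$. Thus $f$ and $g$ agree outside branch
$a$. This proves (ii) and completes the induction.

At the root, $M$ gives mass at most $\TV(M,M^\pm)$ to the complement of
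$\supp M^\pm$. A union bound gives~\eqref{eq:lower}.
\end{proof}

A small span thus forces every consistent model to concentrate on a rigid set.
We prove a converse for one particular model.

\section{Point estimate of the counterfactual distribution}
\label{sec:point}

We apply the conditional independence estimate of \citet{verhelst2022} at every
state. Define $\hM_z$ recursively: draw $C\sim p_z$ and, given $C=c$, draw the
branches independently, with $F_c\sim\hM_{z_c^1}$ and $F_a\sim\hM_{z_a^0}$ for
$a\ne c$. Then $\hM_z\in\cM_z$, and at the root
\begin{equation}
\label{eq:estimate}
\hM(f)=\prod_{u\text{ incomplete}}p_{(u,X_u(f))}(f(u)).
\end{equation}
We do not assume that the true model has these independences. The quantity
\begin{equation}
\label{eq:R}
R=1-\max\{\hM(\Omega):\Omega\text{ rigid}\}
\end{equation}
depends only on the experiments. It is the total variation distance from $\hM$
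to the set of all models with rigid support, which
Theorem~\ref{thm:collapse} will identify as the collapse set.

From now on, let $\kappa=1$ if all variables are binary and $\kappa=2$
otherwise. We bound the mass that a consistent model can remove from a single
profile, and then from a rigid set. In both proofs, once a value $c$ of $C$ is
fixed, we write
\[
(B_a,z_a)=
\begin{cases}
(\{C=a\},\,z_a^1)&\text{if }a=c,\\
(\{C\ne a\},\,z_a^0)&\text{if }a\ne c.
\end{cases}
\]
Each event $B_a$ contains $\{C=c\}$, and the law of $F_a$ given $B_a$ belongs
to $\cM_{z_a}$.

\begin{lemma}
\label{lem:atom}
If $M\in\cM_z$ and $\hM_z(g)>0$, then $1-M(g)\le-\log\hM_z(g)$.
\end{lemma}
\begin{proof}
The terminal case is trivial. For $g=(c,(g_a)_a)$, a union bound and induction
give
\begin{align*}
1-M(g)&\le1-p_z(c)+\sum_aM(F_a\ne g_a\mid B_a)\\
&\le-\log p_z(c)-\sum_a\log\hM_{z_a}(g_a)=-\log\hM_z(g).\qedhere
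\end{align*}
\end{proof}

\begin{lemma}
\label{lem:deficit}
For every state $z$, every $M\in\cM_z$ and every rigid set $\Omega$,
\[\sum_{f\in\Omega}\big(\hM_z(f)-M(f)\big)_+
\le\kappa\big(1-\hM_z(\Omega)\big).\]
\end{lemma}
\begin{proof}
We use induction, the terminal case being trivial. Removing from $\Omega$ the
elements with $\hM_z(f)=0$ changes neither side, so we assume there are none.
Write $p=p_z$, and let $A$ be the set of values of $C$ on $\Omega$.

Fix $c\in A$. By Lemma~\ref{lem:rigid}, the corresponding section has the form
\[\{C=c,\ F_d\in\Omega',\ F_a=g_a\text{ for all }a\ne d\}\]
with $\Omega'$ rigid. If the section is a single point, we take $d=c$. Put
\begin{gather*}
w_c=\prod_{a\ne d}\hM_{z_a}(g_a),\qquad \sigma_c=\hM_{z_d}(\Omega'),\\
E_c=M(B_d)-p(c)+\sum_{a\ne d}M(C=c,\,F_a\ne g_a).
\end{gather*}
Let $N\in\cM_{z_d}$ be the law of $F_d$ given $B_d$ under $M$. For
$h\in\Omega'$, let $f^{(h)}$ be the element of the section with $F_d=h$, and
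set $e(h)=M(B_d)N(h)-M(f^{(h)})$. Then $e(h)\ge0$ and $\sum_he(h)\le E_c$.
Since $w_c\le1$ and $p(c)\le M(B_d)$,
\[M(f^{(h)})\ge\frac{w_c\,p(c)}{M(B_d)}M(f^{(h)})
\ge w_c\,p(c)N(h)-w_c\,e(h).\]
We also have $\hM_z(f^{(h)})=w_c\,p(c)\hM_{z_d}(h)$. By induction, the section
contributes at most
\[\kappa\,p(c)w_c(1-\sigma_c)+w_cE_c\]
to the sum in the lemma. Now
\[1-\hM_z(\Omega)=\sum_{c\in A}p(c)w_c(1-\sigma_c)+L,
\qquad L=1-\sum_{c\in A}p(c)w_c,\]
so it suffices to prove
\begin{equation}
\label{eq:goal}
\sum_{c\in A}w_cE_c\le\kappa L.
\end{equation}
We use the inequality $-w\log w\le1-w$ and the following consequence of
Lemma~\ref{lem:atom}:
\begin{equation}
\label{eq:branch}
M(C=c,\,F_a\ne g_a)\le M(B_a,\,F_a\ne g_a)\le-M(B_a)\log\hM_{z_a}(g_a).
\end{equation}

\emph{Binary variables.} Both events $B_a$ equal $\{C=c\}$. Hence
$E_c\le-p(c)\log w_c$ and $w_cE_c\le p(c)(1-w_c)$. Summing over $c\in A$
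gives~\eqref{eq:goal} with $\kappa=1$.

\emph{General domains, $|A|\le2$.} It is enough to show $w_cE_c\le L$ for each
$c\in A$. Choose $c'\ne c$ with $A\cup\{d\}\subseteq\{c,c'\}$. This is clearly
possible if $|A|=1$. It is also possible if $|A|=2$, because condition (ii)
then makes $F_a$ constant on all of $\Omega$ for every $a\notin A$. Put
\[q=1-p(c)-p(c'),\qquad w_*=\prod_{a\notin\{c,c'\}}\hM_{z_a^0}(g_a).\]
Then $w_c\le w_*$. If $c'\in A$, the two sections share the values $g_a$ in
this product, so $w_{c'}\le w_*$ as well. We have $M(B_a)\le p(c)+q$ for
$a\in\{c,c'\}$, and $M(B_a)\le p(c)+q+p(c')$ for the other values of $a$.
By~\eqref{eq:branch},
\[E_c\le q-(p(c)+q)\log w_c-p(c')\log w_*.\]
Therefore
\[w_cE_c\le q+p(c)(1-w_c)+p(c')(1-w_*)\le L,\]
whether or not $c'$ belongs to $A$.

\emph{General domains, $|A|\ge3$.} Now $C$ is nonconstant on every
$\Omega_a^0$, so $F_a$ takes a single value $g_a$ there, and $d=c$ in every
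section. Put $\lambda_a=-\log\hM_{z_a^0}(g_a)$, and extend the formula
$w_c=\exp(-\sum_{a\ne c}\lambda_a)$ to all values $c$. Then
$L\ge\sum_cp(c)(1-w_c)$. With $\bar w_a=\max_{c\ne a}w_c$, the second
inequality in~\eqref{eq:branch} gives
\[\sum_{c\in A}w_cE_c\le\sum_a\bar w_aM(C\ne a,\,F_a\ne g_a)
\le\sum_a\bar w_a(1-p(a))\lambda_a.\]
Let $r$ be a value at which $w_r$ is largest. The terms with $a\ne r$ sum to at
most
\[w_r\sum_{a\ne r}\lambda_a=-w_r\log w_r\le1-w_r\le L.\]
Since $\lambda_r\le-\log\bar w_r$, the remaining term is at most
\[(1-p(r))(1-\bar w_r)\le\sum_{c\ne r}p(c)(1-w_c)\le L.\]
This proves~\eqref{eq:goal} with $\kappa=2$.
\end{proof}

Together with the Fréchet couplings, the lemma determines both the span and the
worst-case error of the point estimate, up to universal factors.

\begin{theorem}
\label{thm:main}
For any number of variables and any finite domains,
\begin{align}
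R/2&\le\max_{M\in\cM}\TV(M,\hM)\le(\kappa+1)R,\label{eq:bias}\\
R/2&\le\Span\le(2\kappa+1)R.\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
Both lower bounds follow from~\eqref{eq:lower} with $M=\hM$. For the upper
bounds, let $\Omega$ attain the maximum in~\eqref{eq:R}. For $M\in\cM$,
Lemma~\ref{lem:deficit} gives
\[\TV(M,\hM)=\sum_f(\hM(f)-M(f))_+\le\kappa R+\hM(\Omega^c)=(\kappa+1)R.\]
For $M,M'\in\cM$, it gives
\begin{align*}
1-\TV(M,M')&\ge\sum_{f\in\Omega}\min\{M(f),M'(f)\}\\
&\ge\sum_{f\in\Omega}\Big[\hM(f)-(\hM(f)-M(f))_+-(\hM(f)-M'(f))_+\Big]\\
&\ge1-R-2\kappa R.\qedhere
\end{align*}
\end{proof}

\subsection{Point estimate and trials on one individual}

Suppose that the variables are binary. A \emph{trial} takes one individual
through the variables in order. At the current context $u$, the experimenter
sees the value $F(u)$ that the next variable is about to take. She assigns it a
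value $a$ of her choice, immediately writes down a guess of the whole branch at
$u(1-a)$ that she gives up, and continues from $ua$. Her choices and guesses
are functions of what she has seen so far. The trial \emph{succeeds} if all her
guesses are correct, in which case she knows the entire profile.

\begin{theorem}
\label{thm:trial}
For binary variables, a set of profiles is rigid if and only if some trial
succeeds on all its elements. Hence $R$ is the smallest failure probability of
a trial under $\hM$. Moreover $R=1-s_{\mathrm{root}}$, where $m_z=s_z=1$ at
terminal states and otherwise
\begin{align}
m_z&=\max_{c}\;p_z(c)\,m_{z_c^1}\,m_{z_{1-c}^0},\label{eq:m}\\
s_z&=\sum_{c}p_z(c)\max\big\{s_{z_c^1}\,m_{z_{1-c}^0},\
m_{z_c^1}\,s_{z_{1-c}^0}\big\}.\label{eq:s}
\end{align}
\end{theorem}
\begin{proof}
Here $\Omega_c^1$ and $\Omega_{1-c}^0$ both equal the section $\{C=c\}$ of
$\Omega$. By Lemma~\ref{lem:rigid}, $\Omega$ is rigid if and only if each
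section is the product of a rigid set in one branch and a single point in the
other. Each section of the success set of a trial is the product of the success
set of its continuation and the guessed point, and these can be chosen freely.
The first claim follows by induction. Under $\hM_z$ the two branches are
independent given $C$. By induction again, $m_z$ is the largest mass of a point
and $s_z$ is the largest mass of a rigid set.
\end{proof}

Algorithm~\ref{alg:span} summarizes the computation. With the fast Möbius
transform it takes $O(n4^n)$ arithmetic operations on an input of $4^n$
probabilities. By comparison, a model has $2^{2^n-1}$ coordinates.

\begin{algorithm}[ht]
\caption{Bounding the span for binary variables}
\label{alg:span}
\begin{algorithmic}
\State \textbf{Input:} $P(V=v\mid\Do(v_I))$ for all $v\in\{0,1\}^n$ and
$I\subseteq[n]$
\State \textbf{Output:} A number $R$ such that $R/2\le\Span\le3R$
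\State Compute the terminal weights by~\eqref{eq:mobius}, and the others by
marginalization
\State Compute the scores by~\eqref{eq:score}
\State Compute $m_z$ and $s_z$ by~\eqref{eq:m} and~\eqref{eq:s}, from the
terminal states to the root
\State Return $R=1-s_{\mathrm{root}}$
\end{algorithmic}
\end{algorithm}

\section{Collapse of the hierarchy}
\label{sec:collapse}

We return to arbitrary finite domains and describe the collapse set.

\subsection{Known causal order}

Call a state \emph{deterministic} if $\hM_z$ is a point mass. This can be read
from the scores. Terminal states are deterministic. Any other state is
deterministic when $p_z(c)=1$ for some $c$ and the states $z_c^1$ and $z_a^0$,
$a\ne c$, are all deterministic.

\begin{theorem}
\label{thm:collapse}
For a model $M$ and its experiments, the following are equivalent.
\begin{enumerate}
\item[(a)] The hierarchy collapses.
\item[(b)] The support of $M$ is rigid.
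\item[(c)] $R=0$.
\item[(d)] For every nonterminal state $z$ and value $c$ with
$\pi(z)p_z(c)>0$, at most one of the states $z_c^1$ and $z_a^0$, $a\ne c$, is
not deterministic. If that state is $z_a^0$, then $p_z(c)+p_z(a)=1$.
\end{enumerate}
For binary variables, they hold if and only if some trial succeeds with
probability one under $M$.
\end{theorem}
\begin{proof}
If (a) holds, then $M^+=M^-=M$ in Theorem~\ref{thm:frechet}, which gives (b).

For (b) $\Rightarrow$ (c), we show by induction that a law in $\cM_z$ with
rigid support equals $\hM_z$. By condition (i) of Lemma~\ref{lem:rigid} and
induction, $F_a$ has law $\hM_{z_a^b}$ given $\ind\{C=a\}=b$. By (ii), on that
event $F_a$ is independent of $(C,(F_{a'})_{a'\ne a})$, since one of the two is
constant. The chain rule now gives $\hM_z$. So $\hM=M$ has rigid support and
$R=0$. Theorem~\ref{thm:main} gives (c) $\Rightarrow$ (a).

Statement (c) says that $\supp\hM$ is rigid. By repeated use of
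Lemma~\ref{lem:rigid}, this means that $\supp\hM_z$ satisfies (ii) at every
nonterminal state of positive weight. Given $C=c$, the branches are independent
under $\hM_z$. Condition (ii) thus requires that a random branch be the only
random one and, if it is $F_a$ with $a\ne c$, that $c$ be the only possible
value of $C$ other than $a$. These requirements also imply (ii), and they are
(d). The last claim follows from (b) and Theorem~\ref{thm:trial}.
\end{proof}

\subsection{Unknown causal order}
\label{sec:orders}

The hierarchy theorems are stated for all recursive SCMs, so the competing
models may have different orders. Fix the experiments of a recursive SCM. Call
an order $\prec$ \emph{compatible} if some SCM that is recursive for $\prec$
reproduces them. Let $\cM_\prec$ and $R_\prec$ be the corresponding class and
distance. Let $\Span_{\mathrm{all}}$ be the total variation diameter of the
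union of these classes, viewed as counterfactual distributions.

Collapse within each class is necessary for $\Span_{\mathrm{all}}=0$. To show
that it is sufficient, we must exclude that two orders single out two different
counterfactual distributions. Call a set $K$ of variables \emph{closed} if its
joint law under any intervention depends only on the part of the intervention
that acts on $K$.

\begin{theorem}
\label{thm:orders}
An order is compatible if and only if its initial segments are closed. With
$R_{\max}$ the maximum of $R_\prec$ over compatible orders,
\[R_{\max}/2\le\Span_{\mathrm{all}}\le
(2\kappa+1)\Big(1+\tbinom n2\Big)R_{\max}.\]
In particular, the hierarchy collapses among all recursive SCMs if and only if
condition (d) of Theorem~\ref{thm:collapse} holds for every compatible order.
\end{theorem}
\begin{proof}
\emph{Compatible orders.} The initial segments of a compatible order are closed
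because interventions do not affect earlier variables. Conversely, relabel the
variables so that the given order is $V_1,\dots,V_n$, and suppose that its
initial segments are closed. The definition of $X_v$ by interventions and
Equation~\eqref{eq:moments} are valid for the generating SCM, whatever its own
order. For $u=(v_1,\dots,v_i)$ and $J\subseteq[i]$, closedness gives
\[\E\prod_{j\in J}X_{v,j}=P(V_J=u_J\mid\Do(u_{[i]\setminus J})).\]
So the law $\pi(u,\cdot)$ of the first $i$ bits of $X_v$ depends only on $u$.
Apply the same formula to $ua$ and $J\cup\{i+1\}$, and sum over $a$. By
inclusion--exclusion, $\sum_a\pi(ua,x1)=\pi(u,x)$. The ratios
in~\eqref{eq:score} are therefore probability distributions. The
model~\eqref{eq:estimate} built from them has the weights $\pi$, and hence the
given experiments.

\emph{Paths between orders.} If $K$ and $K'$ are closed, so is $K\cap K'$: its
law is unchanged when we restrict an intervention first to $K$ and then to
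$K'$. Let $\prec$ and $\prec'$ be compatible orders that agree in all positions
after $\ell$. Let $t$ be the variable in position $\ell$ of $\prec'$, and let
$K'$ be the set of its predecessors in $\prec'$. Move $t$ to position $\ell$ in
$\prec$ by adjacent transpositions. Each initial segment met along the way is
either an initial segment of $\prec$ or the intersection of one with $K'$. All
intermediate orders are thus compatible. Doing this for $\ell=n,\dots,2$ joins
any two compatible orders by at most $\binom n2$ adjacent transpositions,
through compatible orders.

\emph{Adjacent orders share a model.} Suppose that $V_1,\dots,V_n$ is
compatible and remains so when $V_{i+1}$ and $V_{i+2}$ are transposed. Take a
model $M$ for the first order and a context $u$ of length $i$. Put $C=F(u)$ and
$C'=F(uC)$. The set $\{V_1,\dots,V_i,V_{i+2}\}$ is closed. So for all
$J\subseteq[i]$ and all values $a,y$,
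\begin{multline*}
P\big(V_J=u_J,\,V_{i+2}=y\mid\Do(u_{[i]\setminus J},\,V_{i+1}=a)\big)\\
=P\big(V_J=u_J,\,V_{i+2}=y\mid\Do(u_{[i]\setminus J})\big).
\end{multline*}
By inclusion--exclusion, $(X_u,F(ua))$ and $(X_u,C')$ have the same law under
$M$. They coincide on $\{C=a\}$, so their laws restricted to $\{C\ne a\}$ also
agree. Thus $(X_{ua},F(ua))$ and $(X_{ua},C')$ have the same law.

Now generate a profile by increasing length of the context, drawing each
response from its score as in~\eqref{eq:estimate}, with one change. At each
context $u$ of length $i$, draw $(C,C')$ from its law under $M$ given $X_u$,
and set $F(u)=C$ and $F(ua)=C'$ for all $a$. By the previous paragraph all
scores are preserved, so this model reproduces the experiments. Its mechanism
for $V_{i+2}$ ignores $V_{i+1}$, so it is recursive for both orders.

Any two classes are therefore linked by a chain of at most $1+\binom n2$
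classes in which consecutive ones intersect. Theorem~\ref{thm:main} and the
triangle inequality give the upper bound. The lower bound follows
from~\eqref{eq:main} within each class.
\end{proof}

\subsection{Size of the collapse set}

For a known order, Theorem~\ref{thm:collapse} shows that the collapse set is
the union of the faces of the simplex of models that are spanned by rigid sets.
This allows us to replace ``measure zero'' by an exact dimension.

\begin{theorem}
\label{thm:dimension}
Whether the order is known or not, the collapse set has dimension $|D|-1$. So
does its image in the space of experiments.
\end{theorem}
\begin{proof}
A rigid set has at most $|D_1|$ nonempty sections, each in bijection with a
rigid set for the remaining variables. By induction it has at most $|D|$
elements. There are finitely many orders and rigid sets, so the dimension is at
most $|D|-1$.

For the converse, choose a value $0$ in each domain. For $v\in D$ define
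\begin{equation}
\label{eq:passive}
f^{(v)}(u)=
\begin{cases}
v_{|u|+1}&\text{if $u$ is a prefix of $v$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Suppose that $f^{(v)}$ and $f^{(v')}$ have the same features and different
branches at $u$. One of these branches is not identically zero, so $u$ is a
prefix of $v$, say. The common features are then all equal to one, so $u$ is
also a prefix of $v'$, and the two profiles agree outside the branch. Hence
these $|D|$ profiles form a rigid set.

Give them arbitrary positive probabilities. For $i<j$ and any $a\in D_i$,
\[P(V_j\ne0\mid\Do(V_i=a))=P(V_i=a,\,V_j\ne0)<P(V_j\ne0),\]
so no other order is compatible. The relative interior of this face therefore
collapses in both settings. The linear map from models to experiments is
injective on it, and so preserves its dimension.
\end{proof}

Table~\ref{tab:dimensions} compares the dimensions for binary variables. The
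experiments have one free parameter per nonterminal state, since the
model~\eqref{eq:estimate} realizes any choice of scores.

\begin{table}[ht]
\centering
\caption{Dimensions for $n$ binary variables in a known order.}
\label{tab:dimensions}
\begin{tabular}{lcrrr}
\toprule
& General $n$ & $n=2$ & $n=3$ & $n=4$\\
\midrule
Counterfactual layer & $2^{2^n-1}-1$ & 7 & 127 & 32767\\
Interventional layer & $(4^n-1)/3$ & 5 & 21 & 85\\
Collapse set & $2^n-1$ & 3 & 7 & 15\\
\bottomrule
\end{tabular}
\end{table}

\section{Assessment on explicit systems}
\label{sec:examples}

\subsection{Two variables}

Take a binary treatment $T$ followed by a binary outcome $Y$, and put
$S_t(c)=P(Y_t=1\mid T=c)$. Recursion~\eqref{eq:s} gives
\[R=\E\big[\min\{S_0(T),S_1(T),1-S_0(T),1-S_1(T)\}\big].\]
This is the uplift span~\eqref{eq:uplift}, with the natural treatment as
feature. Within a stratum of $T$, each of the four cells moves by the
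conditional span between the two Fréchet couplings, so $\Span=2R$. Collapse
allows some randomness. For instance, let $T$ and $Y_{1-T}$ be independent fair
bits and let $Y_T=0$. Then $R=0$, and a trial that never fails must always
override the natural treatment.

The quantifier over orders in Theorem~\ref{thm:orders} cannot be dropped. Let
$V_1$ be a fair bit and let $V_2=0$, with no causal influence between them.
Both orders are compatible. We have $R=0$ when $V_1$ comes first, and $R=1/2$
when $V_2$ comes first.

\subsection{Long sequences of treatments}

With more variables, the ratio $\Span/R$ can exceed the value $2$ found above.

\begin{theorem}
\label{thm:sharp}
For binary variables, the constant $3$ in~\eqref{eq:main} cannot be replaced by
a smaller one.
\end{theorem}
\begin{proof}
Let $n=2k+1$ and $0<\varepsilon<1/2$. For $0\le j<k$, let $u_j$ be the context
made of $2j$ zeros. For $b,e\in\{0,1\}$, let $g^{j,b,e}$ be the profile that
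takes the values $1$, $b$ and $e$ at the contexts $u_j0$, $u_j01$ and $u_j1$
respectively, and is zero elsewhere. Draw $\tau$ with
$P(\tau=j)=2\varepsilon(1-2\varepsilon)^j$ for $j\ge0$, and an independent fair
bit $\xi$. If $\tau\ge k$, let $F$ be the zero profile. Otherwise let
$F=g^{\tau,\xi,\xi}$ under $M$, and $F=g^{\tau,\xi,1-\xi}$ under $M'$.

No $v$ begins with both $u_j01$ and $u_j1$. Hence, given $\tau$, each $X_v$ has
the same law under $M$ and $M'$. The two models thus have the same experiments.
Their supports share only the zero profile, so
\[\Span\ge1-(1-2\varepsilon)^k.\]

The profiles $g^{j,b,0}$ are of the form~\eqref{eq:passive}, so they form a
rigid set. Consider the product~\eqref{eq:estimate} for $g^{j,b,0}$. For
$i\le j$, its features at $u_i0$ and at $u_i1$ describe the event
$\{\tau\ge i\}$. Given that event, the responses at these contexts equal one
with probabilities $2\varepsilon$ and $\varepsilon$ respectively. Its features
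at $u_j01$ describe $\{\tau=j\}$, and the response there is a fair bit. All
other factors equal one. Therefore
\[1-R\ge\sum_{j<k}\sum_b\hM(g^{j,b,0})
=\sum_{j<k}2\varepsilon(1-2\varepsilon)^j(1-\varepsilon)^{j+1}.\]
As $k\to\infty$, the right side tends to $2(1-\varepsilon)/(3-2\varepsilon)$.
So $\Span\to1$ while $\limsup R\le1/(3-2\varepsilon)$. Letting
$\varepsilon\to0$ proves the claim.
\end{proof}

\subsection{Discussion}

For binary variables in a known order, unlimited experimentation on a
population identifies all counterfactuals exactly when a single individual can
be steered through the system without ever giving up an uncertain branch.
Theorem~\ref{thm:main} makes this equivalence stable. For example, if every
counterfactual event is identified within an interval of length $\eta$, then
by~\eqref{eq:lower} one fixed trial recovers the complete profile of an
individual with probability at least $1-2\eta$, under every consistent model.

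Because the constants do not depend on $n$, the bounds~\eqref{eq:main} extend
to an infinite sequence of variables in a known order, with $R$ replaced by its
supremum over initial segments. Indeed, a model of the first $n$ variables
extends to the whole sequence by drawing the later responses from their scores,
and the total variation distance is the supremum of the distances between
truncations. In this extension we allow atoms, which \citet{ibeling2021}
exclude for infinite systems.

\section{Conclusion}
\label{sec:conclusion}

We have characterized the finite recursive systems whose experiments determine
all counterfactuals, and computed the dimension of this set. For a known order,
the ambiguity left by the experiments is, up to universal factors, the distance
from the conditional independence estimate to the collapse set. Both parts of
the argument iterate a construction from uplift modeling: Fréchet couplings
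given features yield the lower bound, and independence given features yields
the upper bound.

Some questions remain. We have not determined the best lower constant
in~\eqref{eq:main}, nor the best upper constant for non-binary variables. When
the order is unknown the criterion for collapse is exact, but our stability
bound loses a factor of order $n^2$. Finally, the results assume that all
experiments are known exactly and that no causal diagram is imposed. A diagram
adds constraints across branches, and finding the analogue of rigidity in that
setting is a natural next step.

\end{document}
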